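# Short Proofs of the Expressivity Bounds for Random Walk on Simplicial Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

Return probabilities of random walks are a common input to graph neural networks. Zhou, Wang and Zhang carried them from nodes to edges and compared the resulting encoding, EdgeRWSE, with the 2-FWL test. Their main theorem says that the full edge walk separates graphs that 2-FWL does not, while the two walks that ignore triangles are bounded by 2-FWL. We give a short, self-contained proof. The separation comes from exchanging two pairs of edges in a six-node neighborhood, which changes a three-step return probability by a multiple of a nonzero cube. The bound comes from moving the brackets in a matrix product. We also shorten the proofs of two companion theorems. On 0-simplices, six-node graphs with different numbers of edges replace a 28-node construction and a pebble game. For the Hodge 1-Laplacian, the same cube replaces two characteristic polynomials of degree 48.

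## 1 Introduction

Graph neural networks are often given a structure encoding as extra input, and the strength of such an encoding is measured against the Weisfeiler–Leman tests. A standard example is RWSE [2], which lists the probabilities that a random walk is back at its starting node after $1,\dots,K$ steps. Zhou, Wang and Zhang [1] defined an analogue on edges, EdgeRWSE. Their main theorem [1, Theorem 5.1] states that EdgeRWSE can go beyond 2-FWL when the walk may cross triangles, and cannot when it moves only through nodes.

The only proof of this theorem that we know is the one in [1], and each half of it leaves a step open. For the first half, [1] studies the walk through triangles alone, using its global connectivity and limit distribution and stating its three-step values. The full walk is a mixture of two walks, and the mixed terms in its powers are not treated. For the second half, [1] gives a brief comparison of traces of node and edge matrices on triangle-free graphs. Traces do not determine diagonal entries. For example, the node walks on $K_{1,3}$ and $C_4$ have the same spectrum, but an edge walk can return in three steps only on $K_{1,3}$.

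In summary, we prove each half from one identity. Equation (3) treats the full walk directly and involves only the eleven edges that meet the starting edge. Equation (4) treats both simplified walks on all graphs. Neither needs limits, eigenvalues or games. The same tools give short proofs of the other two comparisons with 2-FWL in the main text of [1], namely its Theorems 4.1 and 5.3. Complete proofs are in Appendix A, and they rely on no cited result.

## 2 Related work

**Weisfeiler–Leman test and node-level encodings.** That 2-FWL can multiply matrices goes back to Weisfeiler and Leman [4], and is used in [1, 5, 6]. Our Lemma 3.1 and the upper bound in Theorem 4.1 are this standard argument; see also [7, Proposition 4.4]. For strictness, [1] uses a pair of graphs due to Rattan and Seppelt [6]. Individual nodes with equal return probabilities in different graphs appear in [7, 8]. Our six-node pair is suggested by the familiar fact that complete bipartite graphs of the same order have the same normalized Laplacian spectrum; see [9].

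**Edge walks and strongly regular graphs.** The full edge walk is due to Schaub et al. [3]. We take from [1] the choice of the rook's graph and the Shrikhande graph [10], and the choice of the third step. This pair has also been separated by simplicial message passing [11] and by three steps of a two-particle walk [12]. Cioabă et al. [13] study the Laplacian spectra of clique complexes of strongly regular graphs.

**From edges to nodes.** Passing from $XY^T$ to $Y^TX$ for incidence matrices is a classical device. It appears in Bass's proof of the Ihara formula [14], and [1] applies it to traces. We apply it to individual diagonal entries. Weisfeiler–Leman tests on line graphs are studied in [15, 16]. The upper bound cannot be obtained by transferring 2-FWL equivalence to line graphs, because that transfer fails (Remark A.2).

## 3 Preliminary

**Graphs.** Graphs are finite, simple and undirected, with $n$ nodes, $m$ edges, adjacency matrix $A$ and degrees $d_u$. We write $J$ for the all-ones matrix and $M^k_{ij}$ for the $(i,j)$ entry of $M^k$. Every triangle is regarded as a 2-simplex. An encoding of nodes or edges *distinguishes* two graphs if its multisets of values on them differ.

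**2-FWL.** The initial color $\chi_0(u,v)$ records whether $u$ and $v$ are equal, adjacent or neither. The later colors are

$$\chi_{t+1}(u,v)=\Big(\chi_t(u,v),\ \{\!\{(\chi_t(u,w),\chi_t(w,v)) : w\in V\}\!\}\Big).$$

The test distinguishes two graphs if their multisets of colors differ for some $t$.

Suppose an $n\times n$ matrix $M$ is assigned to every graph. Call $M$ *visible* if, for some $t$, the entry $M_{uv}$ is a fixed function of $\chi_t(u,v)$. Throughout, *fixed* means the same for all graphs. Thus $I$, $A$ and $J$ are visible.

**Lemma 3.1.** *Fixed entrywise functions, products and transposes of visible matrices are visible. If $M$ is visible, then so are the matrices with $(u,v)$ entry $\sum_w M_{uw}$, $M_{uu}$, $M_{vv}$, $d_u$ or $d_v$.*

## 4 Random walk on 0-simplices

**RWSE.** The node walk has transition matrix $P_{uv}=A_{uv}/d_u$, with zero rows at isolated nodes. RWSE gives the node $u$ the vector $(P_{uu},\dots,P^K_{uu})$.

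**Theorem 4.1** ([1, Theorem 4.1]). *RWSE is strictly weaker than 2-FWL: every pair of graphs distinguished by RWSE is distinguished by 2-FWL, and some pair distinguished by 2-FWL has the same RWSE for every $K$.*

In a complete bipartite graph, the RWSE of a node records only the size of its own side. We can therefore pair up four sides in two ways without changing the encoding, and this can change the number of edges.

## 5 Random walk on 1-simplices

### 5.1 Edge-level random walk

**The three walks.** The walks of [1] leave an edge $e$ as follows.

- *Full walk.* With probability $1/2$, choose an endpoint of $e$ uniformly, and then an edge $f$ at that endpoint with probability proportional to $\max(1,\text{number of triangles on } f)$. Otherwise choose a triangle on $e$ uniformly, and then one of its three edges uniformly.
- *Directed 1-down walk.* Choose an endpoint of $e$ uniformly, and then one of the other edges at that endpoint uniformly.
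- *Undirected 1-down walk.* Choose uniformly among the other edges that meet $e$.

A walk stays at $e$ whenever there is nothing to choose from. The full walk is the lifted walk of [3] with the two orientations of each edge merged, as prescribed in [1]. Remark A.1 covers the unmerged walk.

**EdgeRWSE.** If $Q$ is the transition matrix of one of these walks, EdgeRWSE gives the edge $e$ the vector $(Q_{ee},\dots,Q^K_{ee})$.

**Theorem 5.1** (Main theorem; [1, Theorem 5.1]).

1. *There are two graphs that 2-FWL does not distinguish but full EdgeRWSE does, for every $K\ge3$.*
2. *For either 1-down walk and every $K$, any two graphs distinguished by EdgeRWSE are distinguished by 2-FWL.*

The proofs in [1] also concern return probabilities, although the definition there allows other functions of the powers of $Q$. Part 1 holds automatically for any richer encoding. Our proof of part 2 also covers the row variances used in the experiments of [1]. For arbitrary functions of the off-diagonal entries, part 2 is false (Remark A.2).

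### 5.2 Spectrum of the Hodge 1-Laplacian

Orient the edges and triangles, let $B_1,B_2$ be the boundary matrices, and put $L_1=B_1^TB_1+B_2B_2^T$.

**Theorem 5.2** ([1, Theorem 5.3]). *As a graph invariant, the spectrum of $L_1$ is incomparable both with 1-FWL (color refinement) and with 2-FWL.*

The identity behind Theorem 5.1(1) shows that $\operatorname{tr}L_1^3$ already goes beyond 2-FWL. A seven-node example, whose largest matrix block is $3\times3$, gives the other direction.

## 6 Conclusions

A walk that moves only through nodes factors through $n\times n$ matrices, and 2-FWL can multiply these. A walk that also crosses triangles weights two adjacent edges according to whether they span a triangle. In three steps it then tells a hexagonal neighborhood from one made of two triangles. These two facts account for the main theorem of [1].

## A Theoretical analysis and proof

### A.1 Random walk on 0-simplices

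**Proof of Lemma 3.1.** Since $\chi_{t+1}$ determines $\chi_t$, one $t$ serves for finitely many visible matrices. This handles entrywise functions. The sum $\sum_wM_{uw}M'_{wv}$ can be read from the multiset in $\chi_{t+1}(u,v)$, which handles products. By induction on $t$, the color $\chi_t(u,v)$ determines $\chi_t(v,u)$, which handles transposes.

The row sum $\sum_wM_{uw}$ is $(MJ)_{uv}$. Row sums of $A$ and of the entrywise product of $I$ and $M$ give $d_u$ and $M_{uu}$. Transposing gives $d_v$ and $M_{vv}$. ∎

**Proof of Theorem 4.1.** By Lemma 3.1 each $P^k$ is visible. So for large $t$ the multiset of the colors $\chi_t(u,u)$ determines the multiset of RWSE vectors.

For strictness, start a walk on $K_{a,b}$ in the side of size $a$. At odd times it is on the other side, and at positive even times it is uniform on its own side. Its RWSE is therefore $(0,\frac1a,0,\frac1a,\dots)$. The graphs

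$$K_{1,1}\sqcup K_{2,2}\qquad\text{and}\qquad K_{1,2}\sqcup K_{1,2}$$

both have sides of sizes $1,1,2,2$, so they have the same RWSE. They have five and four edges respectively, so $\chi_0$ distinguishes them. ∎

### A.2 Random walk on 1-simplices

#### A.2.1 Full EdgeRWSE

**The two graphs.** Both have node set $\mathbb Z_4^2$. In the rook's graph $G_R$, two nodes are adjacent if they differ in exactly one coordinate. In the Shrikhande graph $G_S$, they are adjacent if their difference is one of

$$(1,0),\ (1,1),\ (0,1),\ (-1,0),\ (-1,-1),\ (0,-1).$$

We use two classical facts.

- Both graphs are 6-regular, and any two distinct nodes have exactly two common neighbors.
- The neighbors of a node induce two disjoint triangles in $G_R$ and a hexagon in $G_S$.

For $G_R$ both facts are immediate. For $G_S$, read the list cyclically and subtract entries that are one, two or three places apart. The differences are, respectively, the listed vectors, the vectors $\pm(1,-1),\pm(2,1),\pm(1,2)$, and the vectors $(2,0),(0,2),(2,2)$. Each of these fifteen nonzero vectors arises twice, which proves both facts.

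**Proof of Theorem 5.1(1).** By the first fact, the number of nodes $w$ with prescribed $\chi_0(u,w)$ and $\chi_0(w,v)$ depends only on $\chi_0(u,v)$, and is the same in both graphs. By induction, $\chi_t$ is the same function of $\chi_0$ in both. Hence 2-FWL does not distinguish them.

Every edge lies in two triangles, so on both graphs the full walk has the form

$$Q_{ef}=\begin{cases}\alpha&\text{if } e=f,\\ \beta&\text{if } e\ne f\text{ lie in a common triangle},\\ \gamma&\text{if } e\neq f\text{ meet but lie in no common triangle},\\ 0&\text{if } e,f\text{ are disjoint},\end{cases}\tag{1}$$

where $\gamma=\frac12\cdot\frac12\cdot\frac16$, $\ \beta-\gamma=\frac12\cdot\frac12\cdot\frac13=\frac1{12}$ and $\alpha=\frac14$. The sum

$$Q^3_{ee}=\sum_{f,g}Q_{ef}Q_{fg}Q_{ge}\tag{2}$$

involves only the eleven edges that meet $e$, including $e$ itself.

Take any edge in each graph and call it $e=uv$. Let $p,q$ be the common neighbors of $u$ and $v$. Let $x,y,z$ be the remaining neighbors of $u$, and $x',y',z'$ those of $v$. These ten nodes are distinct, so the names match the eleven edges in $G_R$ with those in $G_S$. By the second fact, we can choose the names so that the adjacent pairs among the neighbors of $u$ are as follows.

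| In both graphs | Only in $G_R$ | Only in $G_S$ |
|:-:|:-:|:-:|
| $vp,\ vq,\ xy,\ yz$ | $pq,\ xz$ | $px,\ qz$ |

We choose the names at $v$ in the same way.

Two edges $uw,uw'$ lie in a triangle exactly when $w,w'$ are adjacent, and likewise at $v$. The only other pairs that meet are $\{up,vp\}$ and $\{uq,vq\}$, which lie in triangles in both graphs. So the terms of (2) agree in the two graphs, except for four pairs $\{f,g\}$ at $u$ and four at $v$.

We have $Q_{e,up}=Q_{e,uq}=\beta$ and $Q_{e,ux}=Q_{e,uz}=\gamma$. Counting two endpoints and two orders of each pair gives

$$Q^3_{ee}(G_R)-Q^3_{ee}(G_S)=4(\beta-\gamma)\big(\underbrace{\beta^2}_{pq}+\underbrace{\gamma^2}_{xz}-\underbrace{\beta\gamma}_{px}-\underbrace{\beta\gamma}_{qz}\big)=4(\beta-\gamma)^3.\tag{3}$$

This equals $1/432$. Hence every edge of $G_R$ has a different encoding from every edge of $G_S$. ∎

#### A.2.2 1-down EdgeRWSE

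**Proof of Theorem 5.1(2).** Call an $m\times n$ matrix $X$ *local* if $X_{e,w}=0$ for $w\notin e$ and $X_{uv,u}=\xi(d_u,d_v)$ for a fixed function $\xi$. If $X,Y$ are local, with functions $\xi,\eta$, then

$$(Y^TX)_{uv}=\begin{cases}A_{uv}\,\eta(d_u,d_v)\,\xi(d_v,d_u)&\text{if }u\ne v,\\ \sum_wA_{uw}\,\eta(d_u,d_w)\,\xi(d_u,d_w)&\text{if }u=v,\end{cases}$$

so $Y^TX$ is visible by Lemma 3.1.

A 1-down walk moves from $uv$ to each other edge at $u$ with probability

$$\xi(d_u,d_v)=\frac1{2(d_u-1)}\ \ \text{(directed)},\qquad \xi(d_u,d_v)=\frac1{d_u+d_v-2}\ \ \text{(undirected)},$$

where we set $\xi=0$ if the denominator vanishes. Let $X$ be the local matrix of this $\xi$, and let $N$ be the local matrix of the constant function $1$. Then $Q$ and $XN^T$ agree off the diagonal, so $Q=\Lambda+XN^T$ with $\Lambda$ diagonal. The rows of $Q$ sum to one, so

$$\Lambda_{uv,uv}=1-d_u\,\xi(d_u,d_v)-d_v\,\xi(d_v,d_u).$$

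In particular, $\Lambda$ times a local matrix is local.

Expand $(\Lambda+XN^T)^k$ and absorb each $\Lambda$ into an adjacent local factor. Apart from $\Lambda^k$, every term has the form

$$(X_1Y_1^T)(X_2Y_2^T)\cdots(X_rY_r^T)=X_1\,\underbrace{(Y_1^TX_2)\cdots(Y_{r-1}^TX_r)}_{M}\,Y_r^T\tag{4}$$

with all $X_i,Y_i$ local. The matrix $M$ is visible, being a product of visible matrices ($M=I$ if $r=1$). The diagonal entry of (4) at $e=uv$ is

$$\sum_{a,b\in\{u,v\}}(X_1)_{e,a}\,M_{ab}\,(Y_r)_{e,b},$$

which is a fixed function of $d_u,d_v,M_{uu},M_{uv},M_{vu},M_{vv}$. Also $\Lambda^k_{ee}$ is a fixed function of $d_u,d_v$.

By Lemma 3.1, for large $t$ the color $\chi_t(u,v)$ therefore determines $Q^k_{ee}$ for all $k\le K$. Each edge corresponds to exactly two ordered adjacent pairs, so equal multisets of colors give equal multisets of encodings. ∎

This completes the proof of the main theorem. The next two remarks concern its scope.

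**Remark A.1 (variants).** Identity (3) holds for all $\alpha,\beta,\gamma$, so part 1 holds for any normalization of the form (1) with $\beta\ne\gamma$.

It also holds before orientations are merged. In the lifted walk, a step through a node sends $(u,v)$ to some $(w,u)$ or $(v,w)$. A step through a triangle $uvw$ sends it to $(v,u)$, $(u,w)$ or $(w,v)$. The entries in (2) thus become commuting $2\times2$ blocks in the span of $I$ and the swap matrix $\sigma$. To compute the contribution of an endpoint, orient its edges away from it. Then $\gamma=\sigma/24$ and $\beta-\gamma=I/12$, so the difference in (3) is $I/432$.

In part 2 we have $Q^T=\Lambda+NX^T$, so the proof applies unchanged to the diagonal of any product of copies of $Q$ and $Q^T$. This includes the variance of row $e$ of $Q^k$, which is $\frac1m\big(Q^k(Q^T)^k\big)_{ee}-\frac1{m^2}$.

**Remark A.2 (off-diagonal entries).** On $G_R$ and $G_S$, both 1-down walks equal the node walk on the 10-regular line graph. Two nonadjacent nodes of a line graph have four common neighbors exactly when the corresponding edges span a $K_4$. By the second fact in A.2.1, $G_R$ contains a $K_4$ and $G_S$ does not. So the value $(Q_{ef},Q^2_{ef})=(0,4/100)$ occurs only in $G_R$, and part 2 does not extend to arbitrary functions of off-diagonal entries.

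For the same reason, $\chi_1$ distinguishes the two line graphs. By part 2 they have the same RWSE. Thus Theorem 4.1 remains strict on connected regular graphs.

#### A.2.3 Hodge 1-Laplacian

**Proof of Theorem 5.2.** We read the entries of $L_1$ from its definition. The diagonal entry at $e$ is $2$ plus the number of triangles on $e$. For two distinct edges oriented away from a common node, $B_1^TB_1$ contributes $1$, and $B_2B_2^T$ contributes $-1$ if they lie in a triangle and $0$ otherwise. Disjoint edges have entry $0$.

Reversing an edge does not change any product $(L_1)_{ef}(L_1)_{fg}(L_1)_{ge}$. We may therefore compute the contribution of each endpoint to (3) with its edges oriented away from it, which gives $\beta=0$ and $\gamma=1$. Summing over the 48 edges,

$$\operatorname{tr}L_1^3(G_R)-\operatorname{tr}L_1^3(G_S)=48\cdot4\cdot(-1)^3\ne0.$$

So the spectra differ. Neither test distinguishes this pair: 2-FWL fails by A.2.1, and 1-FWL fails because both graphs are 6-regular on 16 nodes.

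Conversely, let $T$ be a triangle with one pendant edge, and compare $K_3\sqcup K_{1,3}$ with $T\sqcup K_{1,2}$. With suitable orientations,

$$L_1(K_3)=3I,\qquad L_1(K_{1,d})=I+J,\qquad L_1(T)=(3)\oplus\begin{pmatrix}2&1&1\\1&3&0\\1&0&3\end{pmatrix}.$$

The last block has eigenvectors $(-2,1,1)$, $(0,1,-1)$ and $(1,1,1)$, with eigenvalues $1$, $3$ and $4$. Both graphs therefore have spectrum $1,1,3,3,3,4$. Only the first has a node with three neighbors of degree one. Two rounds of 1-FWL detect this, and so does 2-FWL by Lemma 3.1. ∎
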